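# ON THE CONVERGENCE OF ITERATIVE METHODS FOR THE NEARLY SYMMETRIC LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

By results of Pang and of Luo and Tseng, a regular splitting method for a symmetric linear complementarity problem converges from every starting point exactly when the associated quadratic function is bounded below on the nonnegative orthant. We extend this characterization to asymmetric matrices whose skew part satisfies an explicit bound. The bound does not involve the constant vector, and it holds for every regular splitting of a symmetric matrix. Under the same bound, and with no assumption on the quadratic function, each sequence of iterates converges geometrically, grows linearly, or grows at least exponentially. For positive semi-definite matrices the bound has no dimensional factor, and its constant is best possible. For general matrices of order $n$ it contains the factor $2^n$, and we prove that an exponential factor is unavoidable.

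AMS Subject Classifications: 90C33, 90C20

Key Words: Linear complementarity problem, asymmetric matrix, matrix splitting, merit function, growth of iterates.

## SIGNIFICANCE AND EXPLANATION

Relaxation methods for symmetric complementarity problems converge because each step lowers an energy. Any asymmetry in the matrix invalidates that argument. We show how to correct the energy when the asymmetry is limited, even if the problem has many isolated solutions. We also estimate how much asymmetry can be tolerated, and describe what the iterates do when they fail to converge.

## 1. INTRODUCTION

Given $q\in R^n$ and $M\in R^{n\times n}$, the problem LCP$(q,M)$ asks for $x\ge0$ with $q+Mx\ge0$ and $x^T(q+Mx)=0$. Write $M=B+C$. The pair $(B,C)$ is a *Q-splitting* if LCP$(r,B)$ is solvable for every $r$. It is *regular* if $B-C$ is positive definite. Definiteness refers to the quadratic form and does not presuppose symmetry.

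Fix a diagonal matrix $E$ with $0\le E_{ii}<1$, and let $\mathcal A(x)$ be the set of all $y$ such that
$$y\ge Ex,\qquad q+Cx+By\ge0,\qquad (y-Ex)^T(q+Cx+By)=0 .$$
A *sequence of iterates* is any sequence with $x^0\ge0$ and $x^{k+1}\in\mathcal A(x^k)$. Put
$$f(x)=q^Tx+\tfrac12x^TMx .$$

Pang (Ref. 1) proved two theorems for regular Q-splittings of a symmetric matrix. If $M$ is nondegenerate, meaning that no principal minor vanishes, then all sequences of iterates converge exactly when $f$ is bounded below for $x\ge0$. If $M$ is positive semi-definite, the same condition characterizes the convergence of $Mx^k$ to $M\hat x$ for a solution $\hat x$.

Luo and Tseng (Ref. 2) obtained convergence of the iterates themselves in the semi-definite case; see also De Pierro and Iusem (Ref. 3). The strongest result known to us is that of Luo and Tseng (Ref. 4). For any symmetric $M$ and $E=0$, it gives geometric convergence whenever $f$ is bounded below on the feasible set. It also covers general polyhedra, which are not considered here.

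Pang remarked that his analysis fails without symmetry, and suggested that the asymmetric case might need another type of criterion. The conditions on asymmetric data that we know of rest on contraction, comparison or monotonicity arguments (Refs. 5–7). Ref. 8 gives a criterion for a given sequence to converge when there are finitely many solutions. For the related differential equations of neural networks, arbitrarily small asymmetry is known to be capable of causing oscillation (Ref. 9).

This paper improves the symmetric theory in two respects. First, Pang's criterion is shown to hold unchanged for matrices of limited asymmetry. Second, for these matrices, which include all symmetric ones, the growth of every sequence is classified whether or not $f$ is bounded below. We have not found this classification in the literature even in the symmetric case. The main results are Theorems 2.1 and 3.1. Section 4 gives applications, and Section 5 shows how far the hypotheses are from being improvable.

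We use Euclidean and spectral norms. The principal submatrix on an index set $\alpha$ is $M_{\alpha\alpha}$, and a superscript $+$ on a matrix denotes its Moore–Penrose inverse. Let
$$H=\tfrac12(M+M^T),\quad K=\tfrac12(M-M^T),\quad \nu=\|K\|^{1/2},\quad [x]=(x^T|K|x)^{1/2},$$
where $|K|=(K^TK)^{1/2}$. Since $K$ is normal, the seminorm $[\,\cdot\,]$ satisfies
$$|y^TKx|\le[x][y],\qquad [x]\le\nu\|x\|,\qquad \|Kx\|\le\nu[x].\tag{1}$$

The *asymmetry index* $\chi$ of $M$ is the least constant such that
$$[x]\le\chi\,\|M_{\alpha\alpha}x_\alpha\|\quad\text{for all }\alpha\text{ and all }x\text{ vanishing outside }\alpha.\tag{2}$$
If there is no such constant, $\chi=\infty$. Every symmetric matrix has $\chi=0$. Every nondegenerate matrix has
$$\chi\le\nu\max_\alpha\|M_{\alpha\alpha}^{-1}\|.\tag{3}$$

Finally, let $\rho$ be the least eigenvalue of the symmetric part of $B-C$, and set
$$F=(I-E)^{-1}E,\qquad R=C+MF,\qquad \eta=\chi\|R\|+\nu\|F\|.$$
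For $E=0$ we have $\eta=\chi\|C\|$. None of these quantities depends on $q$.

## 2. THE GENERAL CASE

Recall that $M$ is *copositive* if $x^TMx\ge0$ for all $x\ge0$.

**Theorem 2.1.** Let $(B,C)$ be a Q-splitting of $M$. Suppose that $\chi<\infty$ and
$$6\cdot2^n(\eta+\nu)^2<\rho.\tag{4}$$
Then there is $\tau>1$, depending only on $B,C,E$, such that for every $q$ each sequence of iterates is of exactly one of the following types:

(i) It converges to a solution $x^*$ of LCP$(q,M)$, and $\|x^k-x^*\|=O(\tau^{-k})$.

(ii) Its steps are bounded, and $0<\liminf\|x^k\|/k\le\limsup\|x^k\|/k<\infty$. Every accumulation point $u$ of $x^k/\|x^k\|$ solves LCP$(0,M)$ and has $q^Tu<0$.

(iii) $\liminf\tau^{-k}\|x^k\|>0$.

For each $q$, type (iii) occurs for some sequence if and only if $M$ is not copositive. For each $q$, statements (A), (B) and (C) are equivalent:

(A) Every sequence of iterates is bounded, and its accumulation points solve LCP$(q,M)$.

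(B) $\inf_{x\ge0}f(x)>-\infty$.

(C) Every sequence of iterates is of type (i).

If $M$ is symmetric, then $\eta=\nu=0$ and (4) says only that the splitting is regular. If $M$ is asymmetric, solutions need not be stationary points of $f$, and $f$ need not decrease along the iterates.

The proof uses four lemmas. The first isolates the term that spoils descent. The second shows that on a finite set this term is a difference of potentials, up to a quadratic error. The third finds a finite set that the iterates stay close to, and uses it to correct $f$. The fourth estimates the corrected function.

For a step $x\ge0$, $y\in\mathcal A(x)$, we always write
$$d=y-x,\qquad w=q+Cx+By,\qquad z=y+Fd,\qquad \sigma=-w^Td.$$

**Lemma 2.1.** The vector $z$ solves LCP$(q-Rd,M)$, with $w=q-Rd+Mz$. Moreover, $\sigma=w^T(I-E)x\ge0$ and
$$f(x)-f(y)=\sigma+\tfrac12d^T(B-C)d+y^TKx.\tag{5}$$

**Proof.** We have $z=(I-E)^{-1}(y-Ex)$, so $z\ge0$ and $w_iz_i=0$ for all $i$. Also $w=q+My-Cd=q+Mz-Rd$. The formula for $\sigma$ follows from $w^Ty=w^TEx$. Finally, combine
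$$f(y)-f(x)=(q+Hx)^Td+\tfrac12d^TMd$$
with $w=q+Hx+Kx+Bd$ and $d^TKx=y^TKx$. ∎

The next proof joins two classical devices: the Fourier proof of the isoperimetric inequality for polygons (Ref. 10), and the construction of a potential from cycle inequalities (compare Ref. 11, Theorem 24.8).

**Lemma 2.2.** If $Z\subset R^n$ has $N$ elements, there is $\psi:Z\to R$ such that
$$p'^TKp\ge\psi(p')-\psi(p)-\frac N{2\pi}[p'-p]^2\qquad(p,p'\in Z).$$

**Proof.** Take distinct points $p_0,\dots,p_{m-1}$ of $Z$ with $m\ge2$, and put $p_m=p_0$. Expand $p_j=\sum_{l=0}^{m-1}v_le^{ij\theta_l}$, where $\theta_l=2\pi l/m$. Each $v_l^*Kv_l$ is purely imaginary, with modulus at most $\mu_l=v_l^*|K|v_l$. Parseval's identity gives
$$\Big|\sum_jp_{j+1}^TKp_j\Big|\le m\sum_l|\sin\theta_l|\,\mu_l,\qquad
\sum_j[p_{j+1}-p_j]^2=m\sum_l4\sin^2(\theta_l/2)\,\mu_l .$$
For $l=0$ both coefficients vanish. For $l\ne0$ their ratio is $\frac12|\cot(\theta_l/2)|\le m/(2\pi)\le N/(2\pi)$.

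Give the arc from $p$ to $p'$ the weight $p'^TKp+\frac N{2\pi}[p'-p]^2$. We have shown that no cycle has negative weight. Let $\psi(p)$ be the least weight of a path from a fixed point of $Z$ to $p$. The triangle inequality for shortest paths is the assertion. ∎

By a *merit function* we mean a function
$$V=f+\varphi,\qquad \varphi(x)=x^TKp(x)+\psi(p(x)),$$
where $p(\cdot)$ maps $R^n$ into a finite set $Z$ and $\psi:Z\to R$, such that every step satisfies
$$[x-p(x)]\le(\eta+\nu)\|d\|,\qquad [y-p(y)]\le(\eta+\nu)\|d\|,\tag{6}$$
$$V(x)-V(y)\ge\sigma+a\|d\|^2.\tag{7}$$
Here $a>0$ must be independent of $q$. Continuity of $V$ is not required.

Since $Z$ is finite and $x^TKp=(x-p)^TKp$, there is a constant $c_0$ such that
$$|\varphi(u)|\le c_0(1+\|u\|)\ \text{ for all }u,\qquad |\varphi(x)|,\,|\varphi(y)|\le c_0(1+\|d\|)\ \text{ for every step}.\tag{8}$$

**Lemma 2.3.** Under the hypotheses of Theorem 2.1, a merit function exists for every $q$.

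**Proof.** For each index set $\alpha$, let $p^\alpha$ equal $-M_{\alpha\alpha}^+q_\alpha$ on $\alpha$ and zero elsewhere; in particular $p^\emptyset=0$. These points form a set $Z$ with at most $2^n$ elements. Take $\psi$ from Lemma 2.2, and let $p(x)$ be a point of $Z$ nearest to $x$ in the seminorm $[\,\cdot\,]$.

Consider a step, and let $\alpha$ be the support of $z$. By Lemma 2.1, $M_{\alpha\alpha}z_\alpha=-q_\alpha+(Rd)_\alpha$. Applying the orthogonal projector $\Pi=M_{\alpha\alpha}M_{\alpha\alpha}^+$ gives
$$M_{\alpha\alpha}(z-p^\alpha)_\alpha=\Pi(Rd)_\alpha .$$
Thus $[z-p^\alpha]\le\chi\|R\|\|d\|$ by (2). It follows that $[y-p^\alpha]\le\eta\|d\|$ and $[x-p^\alpha]\le(\eta+\nu)\|d\|$. This proves (6).

Put $p=p(x)$, $p'=p(y)$, $s=x-p$ and $t=y-p'$. Skew-symmetry and $p'-p=d+s-t$ yield
$$y^TKx=p'^TKp+y^TKp'-x^TKp-(s+t)^TKd-t^TKs .$$
With $\xi=(\eta+\nu)\|d\|$, we have $[s],[t],[d]\le\xi$ and $[p'-p]\le3\xi$. By (1) and Lemma 2.2,
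$$y^TKx\ge\varphi(y)-\varphi(x)-\Big(\frac{9\cdot2^n}{2\pi}+3\Big)\xi^2\ge\varphi(y)-\varphi(x)-3\cdot2^n\xi^2 .$$
Substitution in (5) gives (7) with $a=\rho/2-3\cdot2^n(\eta+\nu)^2>0$. ∎

**Lemma 2.4.** Let $V$ be a merit function. There are constants $c>1$ and $c_1,\delta>0$, with $c$ independent of $q$, and a finite nonempty set $\Gamma\subset R$, such that every step, with $\Delta=V(x)-V(y)$, satisfies
$$|V(x)-q^Tx|\le c\Delta+c_1,\tag{9}$$
$$\Delta<\delta\ \Longrightarrow\ \operatorname{dist}(V(x),\Gamma)\le c\Delta.\tag{10}$$

**Proof.** In this proof the constants in $O(\cdot)$ are independent of $q$ and of the step. Let $p=p(x)$ and $g(u)=f(u)+u^TKp+\psi(p)$, so that $g(x)=V(x)$. By (1) and (6),
$$\nabla g(x)=w-Bd-K(x-p)=w+O(\|d\|).$$
Since $z-x=(I+F)d$, also $\nabla g(z)=w+O(\|d\|)$. Now $w^Tz=0$ and $0\le w^Tx\le\sigma/(1-\max_iE_{ii})$. Hence, by (7),
$$V(x)-g(z)=w^T(x-z)+O(\|d\|^2)=O(\Delta).\tag{11}$$

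Let $\alpha$ be the support of $z$, and put $b=(q+Kp)_\alpha$ and $h=b+H_{\alpha\alpha}z_\alpha$. Terms indexed by an empty set are zero. Because $h=(\nabla g(z))_\alpha$ and $w_\alpha=0$, we have $h=O(\|d\|)$. Therefore
$$z^THz=(h-b)^TH_{\alpha\alpha}^+(h-b)=O(\|d\|^2+\|b\|^2).$$
Furthermore,
$$g(z)-q^Tx=\tfrac12z^THz+\varphi(x)+(q+Kp)^T(z-x).$$
There are finitely many pairs $(p,\alpha)$, so $b$ is bounded. By (8), the last two terms are bounded in modulus by a multiple of $1+\|d\|$, and hence by $\|d\|^2$ plus a constant depending on $q$. Together with (11) and (7), this proves (9).

The distance from $b$ to the range of $H_{\alpha\alpha}$ is at most $\|h\|=O(\Delta^{1/2})$, and it takes finitely many values. So there is $\delta>0$ such that $\Delta<\delta$ forces $b$ into that range. In that case
$$g(z)=\psi(p)-\tfrac12b^TH_{\alpha\alpha}^+b+\tfrac12h^TH_{\alpha\alpha}^+h .$$
Let $\Gamma$ consist of the numbers $\psi(p)-\frac12b^TH_{\alpha\alpha}^+b$ for all pairs $(p,\alpha)$. Then (11) gives (10). ∎

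**Proof of Theorem 2.1.** We use (4) only through the existence of a merit function. Put
$$W(x)=V(x)-q^Tx=\tfrac12x^TMx+\varphi(x),\qquad \tau^2=1+\frac1{4c}.$$
For a sequence of iterates, write $V_k=V(x^k)$, $W_k=W(x^k)$, $d^k=x^{k+1}-x^k$ and $\Delta_k=V_k-V_{k+1}$. By (7), with $c_2=\|q\|^2/(2a)$,
$$W_k-W_{k+1}=\Delta_k+q^Td^k\ge\tfrac12\Delta_k-c_2.\tag{12}$$
By (9), $\Delta_k\ge(|W_k|-c_1)/c$. Hence there is $T>0$, independent of the sequence, such that
$$|W_k|\ge T\ \Longrightarrow\ W_{k+1}\le W_k-\frac{|W_k|}{4c}.\tag{13}$$

*Case 1: $V_k$ is bounded below.* Here the argument follows the pattern of Ref. 4. We have $V_k\downarrow V_\infty$ and $\Delta_k\to0$. By (10) and the finiteness of $\Gamma$, we get $V_\infty\in\Gamma$ and $V_k-V_\infty\le c\Delta_k$ for large $k$. Thus
$$V_{k+1}-V_\infty\le(1-1/c)(V_k-V_\infty)\le\tau^{-2}(V_k-V_\infty).$$
By (7), $\|d^k\|=O(\tau^{-k})$, so $x^k$ converges at this rate. Passing to the limit in Lemma 2.1 shows that the limit is a solution. This is type (i).

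*Case 2: $V_k\to-\infty$, and $W_j\le-T$ for some $j$.* By (13), $W_{k+1}\le\tau^2W_k<0$ for all $k\ge j$. By (8), $|W(x)|$ is at most a multiple of $1+\|x\|^2$. The sequence is therefore of type (iii).

*Case 3: $V_k\to-\infty$, and $W_k>-T$ for all $k$.* By (12) and (13), $W_{k+1}\le\max(W_k,T+c_2)$. So $W_k$ is bounded, and by (12) so are $\Delta_k$ and $d^k$. In particular $\|x^k\|=O(k)$.

For large $k$ we have $V_k<\min\Gamma-1$, and then (10) gives $\Delta_k\ge\delta':=\min(\delta,1/c)$. Consequently
$$q^Tx^k=V_k-W_k\le-\delta'k+O(1).$$
This proves that $\liminf\|x^k\|/k>0$, and that $q^Tu<0$ for each accumulation point $u$ of $x^k/\|x^k\|$. The vector $x^k+(I+F)d^k$ solves LCP$(q-Rd^k,M)$. Dividing by $\|x^k\|$ shows that $u$ solves LCP$(0,M)$. This is type (ii).

The three cases are exhaustive, and the three types are mutually exclusive.

*Copositivity.* Suppose that $u\ge0$ and $u^TMu<0$. By (8), $W(tu)\le-T$ for large $t$. By (13), a sequence starting at such a point is of type (iii).

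Conversely, suppose that $M$ is copositive and Case 2 occurs. For large $k$ we have $W_k\le0$ and $W_{k+1}\ge\varphi(x^{k+1})$. Then (8) and (12) give
$$\tfrac a2\|d^k\|^2-c_2\le c_0(1+\|d^k\|).$$
The steps are therefore bounded, which contradicts exponential growth.

(B) $\Rightarrow$ (C). By (7) and (8),
$$\inf_{x\ge0}f(x)-c_0(1+\|d^k\|)\le V_{k+1}\le V_0-a\|d^k\|^2 .$$
So $d^k$ is bounded, and then $V_k$ is bounded below. Case 1 applies.

(C) $\Rightarrow$ (A) is immediate.

(A) $\Rightarrow$ (B). Let $x^0\ge0$. Since the splitting is a Q-splitting, some sequence of iterates starts at $x^0$. By (A) it falls under Case 1, so $V_1\ge V_\infty\ge\min\Gamma$. Hence
$$f(x^0)=V_0-\varphi(x^0)\ge\min\Gamma+a\|d^0\|^2-c_0(1+\|d^0\|)\ge\min\Gamma-c_0-\frac{c_0^2}{4a}.$$
The right side is independent of $x^0$. ∎

## 3. THE POSITIVE SEMI-DEFINITE CASE

For a positive semi-definite matrix, the set $Z$ can be reduced to one point. This removes the factor $2^n$.

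**Theorem 3.1.** Let $M=B+C$ be positive semi-definite, not necessarily symmetric. Suppose that $\chi<\infty$ and
$$2\eta\nu<\rho.\tag{14}$$
Then each $x^0\ge0$ determines a unique sequence of iterates, and all conclusions of Theorem 2.1 hold. Statements (A), (B) and (C) are also equivalent to:

(D) LCP$(q,M)$ is solvable.

If (D) fails, every sequence of iterates is of type (ii).

We use two standard facts about a positive semi-definite $M$ (Ref. 12, Section 3.1). First, LCP$(r,M)$ is solvable exactly when $r$ belongs to the polyhedral cone $S=R^n_+-MR^n_+$. Second, its solution set is convex. The proof of the following lemma uses a subdivision argument in the manner of Mangasarian and Shiau (Ref. 13).

**Lemma 3.1.** Let $M$ be positive semi-definite with $\chi<\infty$. If $z$ solves LCP$(r,M)$ and $z'$ solves LCP$(r',M)$, then $[z-z']\le\chi\|r-r'\|$.

**Proof.** The vectors $r_t=r+t(r'-r)$, $0\le t\le1$, lie in $S$. Let $P_\alpha$ be the polyhedron of pairs $(t,u)$ with
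$$0\le t\le1,\quad u\ge0,\quad r_t+Mu\ge0,\quad (r_t+Mu)_\alpha=0,\quad u_i=0\ \ (i\notin\alpha).$$
The union of the $P_\alpha$ is the set of pairs for which $u$ solves LCP$(r_t,M)$. For two pairs in the same $P_\alpha$, (2) gives
$$[u-u']\le\chi|t-t'|\,\|r-r'\|.$$

In particular, for fixed $t$ the image of the solution set under $|K|^{1/2}$ is finite. Being convex and nonempty, this image is a single point $\zeta(t)$. The projections of the nonempty $P_\alpha$ are finitely many closed intervals covering $[0,1]$. On each of them $\zeta$ is Lipschitz with constant $\chi\|r-r'\|$. Hence it is so on $[0,1]$. ∎

**Proof of Theorem 3.1.** The matrix $2B=M+(B-C)$ is positive definite, so each subproblem has exactly one solution.

Let $q^*$ be the projection of $q$ onto $S$, and let $p$ solve LCP$(q^*,M)$. For any step, $q-Rd\in S$ by Lemma 2.1. Projection is nonexpansive, so $\|q-Rd-q^*\|\le\|Rd\|$. Lemma 3.1 now gives $[z-p]\le\chi\|R\|\|d\|$. Thus
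$$[y-p]\le\eta\|d\|,\qquad [x-p]\le(\eta+\nu)\|d\|.$$

Take $Z=\{p\}$ and $\varphi(x)=x^TKp$. Then (6) holds, and
$$|y^TKx-\varphi(y)+\varphi(x)|=|d^TK(y-p)|\le\eta\nu\|d\|^2 .$$
By (5), inequality (7) holds with $a=\rho/2-\eta\nu$. So $V=f+\varphi$ is a merit function, and the proof of Theorem 2.1 applies.

Clearly (C) implies (D). If (D) holds, then $q^*=q$. The function $V$ is convex with $\nabla V(p)=q+Mp$, so $p$ minimizes $V$ on the orthant. Every sequence then falls under Case 1, which gives (C).

If (D) fails, type (i) is impossible. Type (iii) is excluded by copositivity. ∎

## 4. APPLICATIONS

The first application shows that the conclusion of Pang's nondegenerate theorem holds on an open set of matrices, simultaneously for all constant vectors.

**Corollary 4.1.** Fix $E$ and a regular splitting $(B_0,C_0)$ of a symmetric nondegenerate matrix. There is a neighborhood of $(B_0,C_0)$ with the following property. For every Q-splitting $(B,C)$ in it and every $q$, each sequence of iterates is of type (i) or (iii). Moreover, (A), (B) and (C) are each equivalent to the copositivity of $M=B+C$.

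**Proof.** Near $(B_0,C_0)$ the inverses $M_{\alpha\alpha}^{-1}$ exist and are bounded, and $\rho$ is bounded away from zero. By (3), $\eta+\nu\to0$ as $(B,C)\to(B_0,C_0)$. So (4) holds on a neighborhood. For nondegenerate $M$, LCP$(0,M)$ has only the zero solution, which excludes type (ii). ∎

The second application is an asymmetric counterpart of the strictly convex program in Ref. 1. Let $X=\{x:Ax\ge b\}$ and let $D$ be positive definite. We seek $x\in X$ with
$$(c+Dx)^T(x'-x)\ge0\quad\text{for all }x'\in X.\tag{15}$$
This problem has a unique solution when $X\ne\emptyset$. Its multiplier vectors are the solutions of LCP$(q,M)$, where
$$M=AD^{-1}A^T,\qquad q=-b-AD^{-1}c .$$
The point SOR method takes $E=0$, and takes for $B$ the strictly lower triangular part of $M$ plus $1/\omega$ times its diagonal.

**Corollary 4.2.** Let $A$ have no zero row, let $D_0$ be symmetric positive definite, and let $0<\omega<2$. There is a neighborhood of $D_0$ such that, for every $D$ in it and all $b$, $c$ and $y^0\ge0$, the SOR iterates $y^k$ behave as follows. If $X\ne\emptyset$, they converge geometrically, and $D^{-1}(A^Ty^k-c)$ converges to the solution of (15). If $X=\emptyset$, they are of type (ii).

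**Proof.** For $D$ near $D_0$, the matrix $M$ is positive semi-definite. Let $y$ vanish outside $\alpha$, and put $v=A^Ty$. Choose $y'$ vanishing outside $\alpha$ with $A^Ty'=v$ and $\|y'\|\le L\|v\|$, where $L$ depends only on $A$. Then
$$v^TD^{-1}v=y_\alpha'^TM_{\alpha\alpha}y_\alpha\le L\|v\|\,\|M_{\alpha\alpha}y_\alpha\|.$$
Since $K(y-y')=0$, we also have $[y]=[y']\le\nu L\|v\|$. Hence $\chi=O(\nu)$ near $D_0$.

As $D\to D_0$, we have $\nu\to0$, while $\rho$ tends to $(2/\omega-1)\min_i(AD_0^{-1}A^T)_{ii}>0$. So (14) holds on a neighborhood, and Theorem 3.1 applies. ∎

Neither a rank condition on $A$ nor a Slater point is required.

## 5. ON THE ADMISSIBLE AMOUNT OF ASYMMETRY

We first examine the semi-definite condition.

**Proposition 5.1.** Theorem 3.1 is false if the constant 2 in (14) is replaced by a smaller one.

**Proof.** Let $\Omega$ be the rotation of $R^2$ through a right angle, and let $e=(1,1)^T$. For $\varepsilon>0$ put $t=(1+\varepsilon^2)/(2\varepsilon)$ and
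$$M=I+\varepsilon\Omega,\qquad C=t\Omega,\qquad B=M-C,\qquad E=0,\qquad q=-Me .$$
Then $\rho=1$, $\chi=\nu=\sqrt\varepsilon$ and $2\eta\nu=1+\varepsilon^2$.

Since $1+(\varepsilon-t)^2=t^2$, the matrix $U=-B^{-1}C$ is a rotation, and $U\ne I$. If $0<\|x^0-e\|<1$, the iterates are the positive vectors $e+U^k(x^0-e)$. They do not converge, although $e$ is a solution. Now let $\varepsilon\to0$. ∎

The next theorem shows that the exponential factor in (4) is needed even for uniformly well-conditioned problems. The chain of folds in its proof is modeled on Nesterov's Chebyshev–Rosenbrock functions (see Ref. 14).

**Theorem 5.1.** For each $\theta\in(1/\sqrt2,1)$ there is a constant $L_\theta$ with the following property. For every sufficiently large even $n$, there are $q$, $M$ and a Q-splitting $(B,C)$ such that:

(a) $\rho\ge1$, and $\|B\|$, $\|C\|$, $\|H_{\alpha\alpha}^{-1}\|$ and $\|M_{\alpha\alpha}^{-1}\|$ are at most $L_\theta$ for all $\alpha$;

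(b) $\|K\|\le64\,\theta^n$;

(c) $f$ is bounded below for $x\ge0$;

(d) with $E=0$, every $x^0\ge0$ starts a sequence of iterates none of whose accumulation points solves LCP$(q,M)$.

**Proof.** Let $\lambda=\sqrt2\,\theta$, $n=2m+4$ and $\varepsilon=8\theta^{2m}$, with $m$ so large that $\varepsilon\le1$. Put
$$b_j=2(\lambda/2)^j,\qquad L=\frac5{\lambda-1},\qquad \gamma=301L^2 .$$
Note that $\lambda b_{j-1}=2b_j$. Arrange the variables in pairs $(x_j^+,x_j^-)$, $-1\le j\le m$, and write $u_j=x_j^+-x_j^-$ and $s_j=x_j^++x_j^-$. Define the affine functions
$$r_0=s_{-1}+s_0-1,\qquad r_j=u_j-\lambda s_{j-1}+b_j\quad(1\le j\le m),\qquad r_{m+1}=u_m .$$
Write $r=Gx+r(0)$, and let $J$ be the matrix that exchanges the two entries of each pair. Set
$$q=G^Tr(0),\qquad H=G^TG+\gamma J,\qquad B=\gamma(I+J).$$
Define the skew matrix $K$ by $(Kx)_{-1}^\pm=\pm\varepsilon u_0$ and $(Kx)_0^\pm=\mp\varepsilon u_{-1}$, all other components being zero. Let $M=H+K$ and $C=M-B$.

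Since $\|K\|=2\varepsilon=16\theta^{n-4}$, (b) holds. Up to a constant, $f$ equals $\frac12\|r\|^2+\gamma\sum_jx_j^+x_j^-$, so (c) holds.

*Proof of (a).* We have $\|Gx\|^2\le3\|u\|^2+6\|s\|^2\le12\|x\|^2$. The symmetric part of $B-C$ is $2\gamma I+\gamma J-G^TG$, so $\rho\ge\gamma-12\ge1$. The norms of $B$ and $C$ are bounded independently of $n$.

Suppose that $x\in R^n$ has at most one nonzero entry in each pair. Put $t_j=|u_j|=|s_j|$ and $g=Gx$. Then
$$t_m=|g_{m+1}|,\qquad \lambda t_{j-1}\le t_j+|g_j|\quad(1\le j\le m),\qquad t_{-1}\le t_0+|g_0| .$$
The norm $t$ of $(t_0,\dots,t_{m-1})$ therefore satisfies $\lambda t\le t+2\|g\|$. It follows that
$$\|x\|\le2t+2\|g\|\le L\|Gx\|.\tag{16}$$

Now let $x$ vanish outside $\alpha$. Write $x=x'+x''$, where $x''$ is the part of $x$ on the pairs wholly contained in $\alpha$. The vector $y=x'+Jx''$ vanishes outside $\alpha$, and it satisfies $\|y\|=\|x\|$ and $y^TJx=\|x''\|^2$. Applying (16) to $x'$ gives
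$$y^THx\ge\frac{\|x'\|^2}{L^2}-24\|x'\|\|x''\|+(\gamma-12)\|x''\|^2\ge\frac{\|x\|^2}{2L^2}.$$
Hence $\|H_{\alpha\alpha}^{-1}\|\le2L^2$. By (b), $\|M_{\alpha\alpha}^{-1}\|\le4L^2$ for large $n$.

*Proof of (d).* Let $Y$ be the closed set of all $x\ge0$ with $x_j^+x_j^-=0$ for every $j$. Each problem LCP$(v,B)$ separates into pairs and has a solution in $Y$. Indeed, give the value $\max(0,-v_j^+,-v_j^-)/\gamma$ to an entry of pair $j$ at which $v$ is smallest, and give zero to the other entry. Thus $(B,C)$ is a Q-splitting, and every $x^0\ge0$ starts a sequence with $x^k\in Y$ for $k\ge1$. It suffices to prove that $Y$ contains no solution of LCP$(q,M)$.

Suppose that $x\in Y$ is a solution. Then $s_j=|u_j|$. The components of $q+Mx$ on pair $j$ are $P_j\pm Q_j+\gamma x_j^\mp$, where
$$(P_j,Q_j)=\begin{cases}(r_0,\ \varepsilon u_0),&j=-1,\\ (r_0-\lambda r_1,\ -\varepsilon u_{-1}),&j=0,\\ (-\lambda r_{j+1},\ r_j),&1\le j<m,\\ (0,\ r_m+u_m),&j=m.\end{cases}$$
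Complementarity gives
$$P_j+\operatorname{sgn}(u_j)Q_j=0\ \text{ if }u_j\ne0,\qquad P_j\ge|Q_j|\ \text{ if }u_j=0.\tag{17}$$
In particular $r_m=-u_m$. We reach a contradiction in three steps.

*Step 1: $|\lambda r_1|=\lambda^m|u_m|$.* We claim that no $j\in\{1,\dots,m\}$ has both $|u_j|>b_j$ and $u_jr_j>0$. This is clear for $j=m$. If some $j<m$ had both properties, then (17) would give $r_{j+1}>0$, and
$$u_{j+1}=r_{j+1}+\lambda|u_j|-b_{j+1}>b_{j+1}.$$
So $j+1$ would have both properties as well. The claim follows by downward induction.

If $u_j=0$ with $1\le j<m$, then (17) gives $r_{j+1}=u_{j+1}+b_{j+1}\le0$. The claim excludes strict inequality, so $r_{j+1}=r_j=0$. Together with (17), this shows that $|r_j|=\lambda|r_{j+1}|$ for all $1\le j<m$, which proves Step 1.

*Step 2: $|u_m|\le b_m$.* Suppose that some $j\ge1$ has $|u_j|>b_j$ and $u_jr_j<0$. The identity
$$u_j-r_j=\lambda|u_{j-1}|-b_j\ge-b_j$$
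forces $u_j>0$, $r_j<0$ and $|u_{j-1}|>b_{j-1}$. If $j\ge2$, then (17) also gives $u_{j-1}r_{j-1}<0$.

If $|u_m|>b_m$, this argument starts at $j=m$ and ends with $r_1<0$ and $|u_0|>2$. Then $P_0>|u_{-1}|\ge|Q_0|$, contrary to (17).

*Step 3.* Steps 1 and 2 give
$$|\lambda r_1|\le\lambda^mb_m=\varepsilon/4.\tag{18}$$
Put $\ell=|u_{-1}|+|u_0|=1+r_0$. By (17) for $j=-1$, we have $r_0\ge-\varepsilon|u_0|\ge-\ell$, so $\ell\ge\frac12$. Now apply (17) for $j=-1$ and $j=0$.

- If $u_{-1}u_0\ne0$, let $\kappa$ be its sign. Then $r_0=-\kappa\varepsilon|u_0|$ and $r_0-\lambda r_1=\kappa\varepsilon|u_{-1}|$.
- If $u_0=0$, then $r_0=0$ and $-\lambda r_1\ge\varepsilon\ell$.
- If $u_{-1}=0$, then $\lambda r_1=r_0\ge\varepsilon\ell$.

In each case $|\lambda r_1|\ge\varepsilon\ell\ge\varepsilon/2$, which contradicts (18). ∎

**Remark.** Retain only the pairs $-1,0$ and the function $r_0$ in this construction. Step 3, with $r_1=0$, then applies for every $\varepsilon\in(0,1]$. So there is a fixed symmetric matrix of order four for which arbitrarily small skew perturbations destroy the implication (B) $\Rightarrow$ (A). Smallness of $\|K\|$ alone cannot replace the hypothesis involving $\chi$.

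In Theorem 5.1, deleting $K$ leaves $f$ unchanged and produces a problem to which Pang's nondegenerate theorem applies. By (3), the examples have $(\eta+\nu)^2=O(\theta^n)$. The factor $2^n$ in (4) therefore cannot be replaced by a constant multiple of $\beta^n$ for any $\beta<\sqrt2$. The best base lies between $\sqrt2$ and $2$; we have not determined it.

## REFERENCES

1. PANG, J. S., More Results on the Convergence of Iterative Methods for the Symmetric Linear Complementarity Problem, Technical Summary Report 2552, Mathematics Research Center, University of Wisconsin-Madison, 1983.

2. LUO, Z. Q. and TSENG, P., On the Convergence of a Matrix Splitting Algorithm for the Symmetric Monotone Linear Complementarity Problem, SIAM Journal on Control and Optimization, Vol. 29, pp. 1037-1060, 1991.

3. DE PIERRO, A. R. and IUSEM, A. N., Convergence Properties of Iterative Methods for Symmetric Positive Semidefinite Linear Complementarity Problems, Mathematics of Operations Research, Vol. 18, pp. 317-333, 1993.

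4. LUO, Z. Q. and TSENG, P., Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem, SIAM Journal on Optimization, Vol. 2, pp. 43-54, 1992.

5. AHN, B. H., Solution of Nonsymmetric Linear Complementarity Problems by Iterative Methods, Journal of Optimization Theory and Applications, Vol. 33, pp. 175-185, 1981.

6. PANG, J. S., Necessary and Sufficient Conditions for the Convergence of Iterative Methods for the Linear Complementarity Problem, Journal of Optimization Theory and Applications, Vol. 42, pp. 1-17, 1984.

7. TSENG, P., Further Applications of a Splitting Algorithm to Decomposition in Variational Inequalities and Convex Programming, Mathematical Programming, Vol. 48, pp. 249-263, 1990.

8. PANG, J. S., Convergence of Splitting and Newton Methods for Complementarity Problems: An Application of Some Sensitivity Results, Mathematical Programming, Vol. 58, pp. 149-160, 1993.

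9. DI MARCO, M., FORTI, M. and TESI, A., Bifurcations and Oscillatory Behavior in a Class of Competitive Cellular Neural Networks, International Journal of Bifurcation and Chaos, Vol. 10, pp. 1267-1293, 2000.

10. SCHOENBERG, I. J., The Finite Fourier Series and Elementary Geometry, American Mathematical Monthly, Vol. 57, pp. 390-404, 1950.

11. ROCKAFELLAR, R. T., Convex Analysis, Princeton University Press, 1970.

12. COTTLE, R. W., PANG, J. S. and STONE, R. E., The Linear Complementarity Problem, Academic Press, 1992.

13. MANGASARIAN, O. L. and SHIAU, T. H., Lipschitz Continuity of Solutions of Linear Inequalities, Programs and Complementarity Problems, SIAM Journal on Control and Optimization, Vol. 25, pp. 583-595, 1987.

14. GÜRBÜZBALABAN, M. and OVERTON, M. L., On Nesterov's Nonsmooth Chebyshev–Rosenbrock Functions, Nonlinear Analysis, Vol. 75, pp. 1282-1289, 2012.
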